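\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\def\Tr{\mathop{\mathrm{Tr}}\nolimits}
\def\Re{\mathop{\mathrm{Re}}\nolimits}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\cL{\mathcal{L}}
\def\cW{\mathcal{W}}
\def\cI{\mathcal{I}}
\def\cA{\mathcal{A}}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\ox{\otimes}
\def\eps{\epsilon}
\def\bra{\langle}
\def\ket{\rangle}
\def\le{\leqslant}
\def\ge{\geqslant}

\begin{document}

\title{Attainable invariant states of a linear quantum stochastic system with a damped buffer under Weyl perturbations of the Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two open quantum harmonic oscillators, a plant and an auxiliary buffer, with Hurwitz dynamics matrices and fixed linear coupling to independent vacuum fields. Their joint Hamiltonian is subject to a time-independent Weyl variation of arbitrary size. We determine the trace-norm closure of the set of plant marginals of the resulting invariant states. It consists of the states whose entropy grows, under the nominal plant dynamics, at a rate of at most $\gamma$, where $-\gamma$ is the trace of the buffer dynamics matrix. Every such state is a limit of marginals of unique, globally attracting invariant states. For a pure target state with finite moments of all orders and decoherence rate $\nu>0$, the infimum of the infidelity is asymptotic to an explicit multiple of $\re^{-\gamma/\nu}$ as $\gamma\to+\infty$. The closure of the attainable covariance matrices is an explicit convex set. In cooling a thermal mode with a buffer of given damping, nonquadratic Hamiltonians outperform all quadratic ones by a factor exponential in $\gamma$. No constraint is placed on the size of the variation, the buffer energy or the relaxation time.
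\end{abstract}

\noindent{\bf Keywords.} Open quantum harmonic oscillator, invariant state, Weyl variation, non-Gaussian state generation, entropy gain, reservoir engineering.

\medskip
\noindent{\bf MSC codes.} Primary: 81S22, 81Q93, 81P17; secondary: 81S25, 81S30, 47D07.

\section{Introduction}\label{sec:intro}

Quantum technologies need nonclassical states which persist while the system carrying them exchanges photons with its surroundings. One way to obtain such a state is to make it the attractor of the open dynamics. The coupling to the external fields is often linear and fixed by the hardware. What can be designed is the Hamiltonian, including the interaction of the system of interest (the plant) with a deliberately lossy auxiliary system (the buffer).

In the Hudson--Parthasarathy calculus \cite{HP}, the basic model with linear coupling is the open quantum harmonic oscillator (OQHO). Its Hamiltonian is quadratic and, if its dynamics matrix is Hurwitz, it relaxes to a Gaussian state. Vladimirov, Petersen and James \cite{VPJ} perturbed the energy operators of an OQHO by Weyl quantization integrals and computed the first-order correction to this state, with non-Gaussian state generation as one of the intended applications. Their analysis gives the directions in which the invariant state starts to move. It leaves open which states can be reached when the perturbation is not small.

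For finite-level systems, Sauer, Gneiting and Buchleitner \cite{SGB} and Linowski, Rudnicki and Gneiting \cite{LRG} characterized the states which some Hamiltonian makes stationary under a fixed dissipator; see also \cite{MEDS}. Gaussian states under quadratic Hamiltonians are treated in \cite{RG,LRG}. These criteria impose a family of equations on the state of the whole system. When a buffer is present, they apply to the unknown joint state and do not describe the set of its plant marginals.

In the present paper, we find the closure of this set for a Hurwitz plant and a Hurwitz buffer whose coupling operators remain unperturbed. Let $\sigma(\rho)$ be the rate at which the nominal plant dynamics increase the von Neumann entropy of a state $\rho$, and let $A_2$ be the dynamics matrix of the buffer. Theorem~\ref{th:main} shows that, as the Weyl variation of the joint Hamiltonian ranges over all shapes and sizes, the plant marginals of the invariant states form a trace-norm dense subset of
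\begin{equation}\label{set}
  \{\rho:\ \sigma(\rho)\le\gamma\},\qquad \gamma:=-\Tr A_2 .
\end{equation}
Unique and globally attracting invariant states suffice. The set (\ref{set}) is convex and depends on the buffer through a single number, so one damped mode does as well as any linear network with the same total damping. We obtain no bounds on the size of the variation, the buffer energy or the relaxation time.

Two sharp limits follow. The first concerns a pure target state with finite moments of all orders and decoherence rate $\nu>0$. The usual rate-equation estimate of the residual error is the ratio of $\nu$ to the stabilization rate (see, for example, \cite{Brown}). We show that the optimal infidelity is asymptotic to an explicit multiple of $\re^{-\gamma/\nu}$ for large $\gamma$. The second concerns mean square costs, whose optimization becomes a finite-dimensional convex problem. In a cooling example, the optimum is exponentially smaller in $\gamma$ than the best value over quadratic Hamiltonians. Thus, for direct coupling to a controller of prescribed damping, nonlinear coherent control of a linear plant can outperform linear control. This comparison was raised for field-mediated connections in \cite{V15}, where stationary linear observers were shown to remain stationary under Weyl variations.

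The necessity of (\ref{set}) is an entropy balance. It is a quantum version of the Fisher information estimate for invariant densities of diffusions \cite{BR}, and is related to Holevo's bound on the entropy gain of Gaussian channels \cite{Hol}. The rate $\sigma$ also enters the minimal power for maintaining a state found by Horowitz and Jacobs \cite{HJ}. Our main contribution is sufficiency. Its closest analogue known to us is Wilming's proof \cite{Wil} of the catalytic entropy conjecture \cite{Boes}, where entropy alone governs a single unitary transition assisted by a noiseless catalyst. Here the Hamiltonian is constant, the auxiliary system is noisy, and the state must attract every initial condition. Our construction stores a plant eigenstate of probability $p$ by multiplying an integer label of the buffer by about $1/p$. This is the coding rule of Duda's asymmetric numeral systems \cite{Duda}, and it uses the scale invariance familiar from embezzling states \cite{DH}. Damping shrinks the label at the exponential rate $\gamma$.

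Section~\ref{sec:sys} defines the plant-buffer system. Section~\ref{sec:relax} proves relaxation under large variations. Section~\ref{sec:rate} introduces the entropy gain rate, and Section~\ref{sec:bal} bounds it for invariant states. Section~\ref{sec:main} constructs the variations and proves the main theorem. Sections~\ref{sec:pure} and~\ref{sec:cov} treat pure targets and covariance matrices. Section~\ref{sec:num} contains the cooling example, and Section~\ref{sec:conc} concludes.

\section{Quantum stochastic dynamics of a plant with a buffer}\label{sec:sys}

An OQHO has a vector $X$ of an even number $n$ of self-adjoint variables with $[X,X^{\rT}]=2i\Theta$, where $\Theta$ is real, antisymmetric and nonsingular. The Weyl operators $\cW_u:=\re^{iu^{\rT}X}$ are assumed to satisfy the Weyl relations and to act irreducibly. The Hamiltonian is $h_0=\frac12X^{\rT}RX$, and the operators $MX$ couple the system to vacuum quantum Wiener processes $W$ with Ito matrix $\Omega=I+iJ\succcurlyeq0$. As in \cite{VPJ},
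\[
  \rd X=AX\rd t+B\rd W,\qquad A=2\Theta(R+M^{\rT}JM),\qquad B=2\Theta M^{\rT}.
\]
Write $M^{\rT}\Omega M=\sum_j\overline{l_j}\,l_j^{\rT}$ with finitely many $l_j\in\mC^n$, and put $L_j:=l_j^{\rT}X$. The Heisenberg generator and the \emph{damping rate} are
\begin{equation}\label{gen}
  \cL(Y)=i[h_0,Y]+\sum_j\Big(L_j^\dagger YL_j-\tfrac12\{L_j^\dagger L_j,Y\}\Big),
  \qquad
  \kappa:=-\Tr A=\sum_j[L_j,L_j^\dagger].
\end{equation}
States evolve by a strongly continuous semigroup $T_t$ of completely positive trace-preserving maps on the trace class. It acts on the quasi-characteristic function (QCF) $\Phi_x(u):=\Tr(x\cW_u)$ by
\begin{equation}\label{QCF}
  \Phi_{T_tx}(u)=\Phi_x(\re^{tA^{\rT}}u)\exp\Big(-\frac12\int_0^t|B^{\rT}\re^{sA^{\rT}}u|^2\rd s\Big).
\end{equation}

Fix a weight operator $E:=X^{\rT}\Gamma X\ge1$ with a real matrix $\Gamma\succ0$. When $A$ is Hurwitz, we choose $\Gamma$ so that $A^{\rT}\Gamma+\Gamma A\prec0$. By Williamson's theorem, $E=\sum_k\omega_k(a_k^\dagger a_k+\frac12)$ for some $\omega_k>0$ and annihilation operators $a_k$. A \emph{finite matrix} is an operator with finitely many nonzero entries in the corresponding number basis. With $\|\cdot\|_1$ and $\|\cdot\|_2$ the trace and Hilbert--Schmidt norms, let $\mathcal B_r$ be the Banach space with the norm
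\[
  \|x\|_{(r)}:=\|E^{r/2}xE^{r/2}\|_1 .
\]
The states in $\mathcal B_1$ are those with finite second moments, and convergence in $\mathcal B_1$ implies convergence of these moments.

The elements of $\bigcap_r\mathcal B_r$ are the \emph{Schwartz operators}. The map $x\mapsto\Phi_x$ identifies them topologically with the Schwartz functions \cite{KKW}. By (\ref{QCF}), $T_t$ preserves them and is smooth on them in $t$. We call $Y$ \emph{admissible} if $Y$ and $Y^\dagger$ act continuously on the space $\bigcap_r\mathrm{dom}\,E^r$ of Schwartz vectors. For admissible $Y$ and Schwartz $x$, we have $\frac{\rd}{\rd t}\Tr(YT_tx)=\Tr(\cL(Y)T_tx)$. Inequalities between admissible operators are understood as inequalities of forms on Schwartz vectors. The letters $c,C$ denote positive constants which may change from line to line.

A \emph{Weyl variation} of the Hamiltonian is an additional term
\[
  K=\int_{\mR^n}\Psi(u)\cW_u\rd u,\qquad \Psi\in L^1(\mR^n),\quad \Psi(-u)=\overline{\Psi(u)} .
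\]
It is bounded and self-adjoint. Every self-adjoint finite matrix is a Weyl variation with a Schwartz function $\Psi$. For any bounded self-adjoint $K$, adding $-i[K,\cdot]$ to the generator of $T_t$ gives a completely positive trace-preserving semigroup $T_t^K$. We call a self-adjoint finite matrix $K$ \emph{stabilizing} if $T^K_t$ has an invariant state $\varpi$ such that
\begin{itemize}
\item $\varpi$ is a Schwartz operator;
\item $\|T_t^Kx-\varpi\|_1\to0$ as $t\to+\infty$ for every state $x$, so that $\varpi$ is the only invariant state;
\item $\|T_t^Kx-\varpi\|_{(1)}\to0$ exponentially fast for every state $x\in\mathcal B_1$.
\end{itemize}

The \emph{plant} and the \emph{buffer} are two OQHOs, labelled $1$ and $2$ and driven by independent fields. Their damping rates are
\[
  \kappa_1:=-\Tr A_1,\qquad \gamma:=-\Tr A_2 .
\]
Together they form an OQHO with $\cL=\cL_1+\cL_2$, $E=E_1+E_2$ and $\kappa=\kappa_1+\gamma$. They interact only through a perturbation $K$ of the joint Hamiltonian. A plant state is called \emph{generated} if it is the marginal $\Tr_2\varpi$ of the invariant state of a stabilizing $K$.

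\section{Relaxation under large Weyl variations}\label{sec:relax}

A spectral gap survives small perturbations; see \cite{AGGMMS} for the Wigner--Fokker--Planck equation. We need large ones. The next lemma obtains them by combining a Lyapunov estimate, of the kind used for existence of invariant states in \cite{FR}, with analytic continuation in the strength.

\begin{lem}\label{lem:relax}
Suppose $A$ is Hurwitz and $K$ is a self-adjoint finite matrix. Then, for any $g_1>0$, the variation $gK$ is stabilizing for all but finitely many $g\in[0,g_1]$.
\end{lem}

\begin{proof}
By (\ref{QCF}), $\cL$ acts on polynomial Weyl symbols as the Ornstein--Uhlenbeck generator with drift matrix $A$. Hence, for odd $r\ge1$, the operator $\cL(E^r)$ differs from
\[
  rE^{(r-1)/2}X^{\rT}(A^{\rT}\Gamma+\Gamma A)XE^{(r-1)/2}
\]
by a polynomial in $X$ of degree at most $2r-2$. This polynomial is bounded by $CE^{r-1}$, and so
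\begin{equation}\label{lyap}
  \cL(E^r)\le C-cE^r .
\end{equation}
Finite matrices are dense in $\mathcal B_r$, and a self-adjoint one is a difference of two positive ones whose $\mathcal B_r$-norms add up to its own. Thus (\ref{lyap}) makes $T_t$ a bounded strongly continuous semigroup on $\mathcal B_r$. The map $[K,\cdot]$ is bounded on $\mathcal B_r$. By the Dyson series, $T_t^{gK}$ acts on each $\mathcal B_r$, is entire in $g$, and preserves the Schwartz operators. Since $[K,E^r]$ is bounded, Gronwall's lemma gives
\begin{equation}\label{mom}
  \Tr(E^rT_t^{gK}x)\le\re^{-ct}\Tr(E^rx)+C\Tr x,\qquad 0\le x\in\mathcal B_r,
\end{equation}
uniformly in $g\in[0,g_1]$.

Put $T:=T_t^{gK}$, and let $\Pi$ be the spectral projection of $E$ for an interval $[0,b]$. A Kraus representation and the Cauchy--Schwarz inequality give
\[
  \|T(|u\ket\bra v|)\|_{(1)}^2\le\Tr\big(ET(|u\ket\bra u|)\big)\Tr\big(ET(|v\ket\bra v|)\big).
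\]
Expand $E^{1/2}xE^{1/2}$ by its singular values and use $x-\Pi x\Pi=(1-\Pi)x+\Pi x(1-\Pi)$. Then (\ref{mom}) with $r=1$ yields
\[
  \|T(x-\Pi x\Pi)\|_{(1)}\le2\sqrt{(\re^{-ct}+C/b)(1+C)}\,\|x\|_{(1)} .
\]
For large $t$ and $b$, the operator $T$ on $\mathcal B_1$ is therefore within $\frac12$ of an operator of finite rank. Its essential spectral radius, and that of its restriction to the traceless operators, is at most $\frac12$.

The same estimates hold for two independent copies of the system, with the weight $E\ox1+1\ox E$ and the perturbation $K\ox1+1\ox K$. Fix $t$ large enough for both systems. On the traceless part of the space $\mathcal B_1$ of the doubled system, $1-T\ox T$ is a holomorphic family of Fredholm operators of index zero, for $g$ in a connected complex neighbourhood of $[0,g_1]$. It is injective at $g=0$, because (\ref{QCF}) shows that the QCF of a traceless operator tends to zero pointwise in time. By the analytic Fredholm theorem \cite[Section XI.8]{GGK}, it is invertible for all but finitely many $g\in[0,g_1]$.

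Fix such a $g$. If $Tx=zx$ with $|z|=1$ and a traceless $x\in\mathcal B_1$, then $x\ox x^\dagger$ is a traceless fixed point of $T\ox T$, so $x=0$. Eigenvalues with $|z|>1$ are excluded by contractivity in the trace norm. Hence $T$ has spectral radius less than $1$ on the traceless part of $\mathcal B_1$. It follows that all states in $\mathcal B_1$ converge exponentially to a common invariant state $\varpi$. By density and contractivity, all states converge to $\varpi$ in the trace norm. Finally, (\ref{mom}) and Fatou's lemma give $\Tr(E^r\varpi)<+\infty$ for all odd $r$.
\end{proof}

\section{Entropy gain rate of a quantum state}\label{sec:rate}

We need an entropy rate which is defined for all states, including those of infinite energy or entropy. We use the monotone metrics of Lesniewski and Ruskai \cite{LR} in a variational form similar to Kosaki's formula \cite{Kos}. For a bounded operator $x\ge0$ and $s>0$, put
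\begin{equation}\label{q}
  q_s(x,Z):=\sup_Y\Big(2\Re\Tr(Y^\dagger Z)-\Tr\big(x(YY^\dagger+sY^\dagger Y)\big)\Big),
  \qquad
  \|Z\|_x^2:=\int_0^{\infty}\frac{q_s(x,Z)}{(1+s)^2}\rd s ,
\end{equation}
where $Y$ ranges over the Schwartz operators. Here $Z$ may be a functional on these operators. In particular, for trace-class $x$, the commutator $[L_j,x]$ is defined by $\Tr(Y^\dagger[L_j,x]):=\Tr(x[Y^\dagger,L_j])$. Set
\begin{equation}\label{sigma}
  \cI(x):=\sum_j\|[L_j,x]\|_x^2\in[0,+\infty],\qquad \sigma(\rho):=\cI(\rho)-\kappa .
\end{equation}
We call $\sigma(\rho)$ the \emph{entropy gain rate} of the state $\rho$; the name is justified by (\ref{sigw}) below. For a plant state, it is always formed with the operators $L_j$ and the rate $\kappa_1$ of the plant.

\begin{lem}\label{lem:prop}
\begin{itemize}
\item[(a)] $\|Z\|_x$ is a seminorm in $Z$ (possibly infinite) and is nonincreasing in $x$. Its square is subadditive and positively homogeneous in the pair $(x,Z)$. Also, $\|\chi Z\chi\|_{\chi x\chi}\le\|Z\|_x$ for any finite matrix $0\le\chi\le1$.
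\item[(b)] $\sigma$ is convex and lower semicontinuous in the trace norm.
\item[(c)] If $x$ is trace class and $\|Z\|_x<+\infty$, then $Z$ is trace class. If $Z$ is trace class and $x$ has an orthonormal eigenbasis with eigenvalues $p_a$, then, in this basis and with $0/0:=0$,
\begin{equation}\label{qab}
  q_s(x,Z)=\sum_{a,b}\frac{|Z_{ab}|^2}{p_a+sp_b}.
\end{equation}
\item[(d)] Let $D,U$ be Hilbert--Schmidt, $\|D\|\le1$, and $x\ge DD^\dagger+\eps\re^{-E}$ with $\eps>0$. Then $\|DU^\dagger\|_x\le\|U\|_2$ and $\|UD^\dagger\|_x\le C_\eps\|E^{1/2}U\|_2$, where $C_\eps$ depends only on $\eps$.
\end{itemize}
\end{lem}

\begin{proof}
Optimization over scalar multiples of $Y$ shows that $q_s(x,Z)$ is the least constant in
\begin{equation}\label{CS}
  |\Tr(Y^\dagger Z)|^2\le q_s(x,Z)\Tr\big(x(YY^\dagger+sY^\dagger Y)\big).
\end{equation}
This gives the seminorm property. Since $q_s$ is a supremum of functions linear in $(x,Z)$ and nonincreasing in $x$, the next claims in (a) follow, and Fatou's lemma gives (b). For the last claim in (a), test $q_s(x,Z)$ with $\chi Y\chi$ and use $\chi^2\le1$.

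If $x$ is trace class and some $q_s(x,Z)$ is finite, then (\ref{CS}) makes $Z$ a bounded functional on the compact operators, that is, a trace-class operator. For such $Z$, the supremum in (\ref{q}) extends by continuity to all Hilbert--Schmidt $Y$. Entrywise maximization gives (\ref{qab}).

In (d), the bound $\Tr(xYY^\dagger)\ge\|D^\dagger Y\|_2^2$ gives $q_s(x,DU^\dagger)\le\|U\|_2^2$. Also,
\[
  \Tr\big(x(YY^\dagger+sY^\dagger Y)\big)\ge\Tr\big((YD)^\dagger(\eps\re^{-E}+s)YD\big),
\]
so that $q_s(x,UD^\dagger)\le\Tr(U^\dagger(\eps\re^{-E}+s)^{-1}U)$. It remains to integrate, using
\begin{equation}\label{h}
  h(r):=\int_0^\infty\frac{\rd s}{(r+s)(1+s)^2}=\frac{r-1-\ln r}{(r-1)^2}\le1+\ln(1+1/r),\qquad r>0. \qedhere
\end{equation}
\end{proof}

Let $\rho$ be a Schwartz state with eigenvalues $p_a$ and eigenvectors $\psi_a$. The transition rates from $b$ to $a$,
\[
  w_{ab}:=\sum_j|\bra\psi_a|L_j|\psi_b\ket|^2 ,
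\]
are defined unless $p_a=p_b=0$, and such pairs are omitted from all sums. For a Lipschitz function $\varphi$ with $\varphi(0)=0$, the second relation in (\ref{gen}) gives the absolutely convergent identity
\begin{equation}\label{sumrule}
  \sum_{a,b}w_{ab}\big(\varphi(p_a)-\varphi(p_b)\big)=\kappa\Tr\varphi(\rho).
\end{equation}
By (\ref{qab}) and (\ref{h}), $\cI(\rho)=\sum_{a,b}w_{ab}(p_b\ln(p_b/p_a)-p_b+p_a)$. Therefore
\begin{equation}\label{sigw}
  \sigma(\rho)=\sum_{a,b}w_{ab}\,p_b\ln\frac{p_b}{p_a},
\end{equation}
which is the usual expression $-\Tr(\rho\cL(\ln\rho))$ for the time derivative of the von Neumann entropy.

We call a state \emph{regular} if it is the sum of a positive finite matrix and a positive multiple of $\re^{-E}$.

\begin{lem}\label{lem:reg}
If $\sigma(\rho)<+\infty$, there are regular states $\rho_k$ with $\|\rho_k-\rho\|_1\to0$ and $\limsup_k\sigma(\rho_k)\le\sigma(\rho)$. If $\rho\in\mathcal B_1$, they can be chosen to converge in $\mathcal B_1$.
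\end{lem}

\begin{proof}
Let $\chi:=\min(1,(2-E/N)_+)$ and $x:=\chi\rho\chi+\eps\re^{-E}$. For $L=L_j$,
\[
  [L,x]=\big(\chi[L,\rho]\chi+\eps[L,\re^{-E}]\big)+U_1D^\dagger+DU_2^\dagger,
\]
where $D:=\chi\sqrt\rho$, $U_1:=[L,\chi]\sqrt\rho$ and $U_2:=[L,\chi]^\dagger\sqrt\rho$. By Lemma~\ref{lem:prop}(a), the squared $\|\cdot\|_x$-norms of the bracketed terms sum to at most $\cI(\rho)+\eps\cI(\re^{-E})$. The last quantity is finite by (\ref{sigw}).

The operator $[a_k,\chi]$ is a weighted shift with weights $O(N^{-1/2})$, supported where $E\le2N+\omega_k$. Hence $E^{1/2}[L,\chi]$ and $E^{1/2}[L,\chi]^\dagger$ are bounded uniformly in $N$. They vanish on any fixed number vector for large $N$, so they tend to zero strongly. Thus $\|E^{1/2}U_1\|_2$ and $\|U_2\|_2$ tend to zero, and Lemma~\ref{lem:prop}(d) gives
\[
  \limsup_{N\to+\infty}\cI(x)\le\cI(\rho)+\eps\cI(\re^{-E}).
\]
Also, $\chi\rho\chi\to\rho$ in the trace norm, and in $\mathcal B_1$ if $\rho\in\mathcal B_1$. Now normalize $x$, and let $N\to+\infty$ and then $\eps\to0$.
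\end{proof}

\section{Entropy balance for invariant states}\label{sec:bal}

The following bound needs neither stability nor moment assumptions. In particular, it allows the buffer to contain lossless modes.

\begin{thm}\label{th:nec}
Let an OQHO have $\kappa\ge0$, and let $K$ be bounded and self-adjoint. Then every invariant state $\varpi$ of $T_t^K$ satisfies $\cI(\varpi)\le\kappa$. For a plant-buffer system with $\kappa_1+\gamma\ge0$, the plant marginal $\rho=\Tr_2\varpi$ satisfies $\sigma(\rho)\le\gamma$.
\end{thm}

\begin{proof}
For $\eta>0$, define a regularized entropy and a regularized version of $\cI$ by
\[
  S_\eta(x):=\Tr f(x),\qquad f(p):=-\int_0^p\ln(1+r/\eta)\rd r,\qquad
  \cI_\eta(x):=\sum_j\|[L_j,x]\|_{x+\eta}^2 .
\]
On states with the trace norm, $S_\eta$ is Lipschitz and differentiable with derivative $f'(x)$, while $\cI_\eta$ is lower semicontinuous. Let $x$ be a Schwartz state with eigenvalues $p_a$, and put $\varphi(p):=p-\eta\ln(1+p/\eta)\in[0,p]$. By (\ref{qab}), (\ref{h}) and (\ref{sumrule}),
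\[
  \frac{\rd}{\rd t}S_\eta(T_tx)\Big|_{t=0}
  =\sum_{a,b}w_{ab}\,p_b\ln\frac{p_b+\eta}{p_a+\eta}
  =\cI_\eta(x)-\kappa\Tr\varphi(x)\ge\cI_\eta(x)-\kappa .
\]
Integrate in time and approximate $\varpi$ by Schwartz states. Fatou's lemma gives
\[
  S_\eta(T_t\varpi)-S_\eta(\varpi)\ge\int_0^t\big(\cI_\eta(T_s\varpi)-\kappa\big)\rd s .
\]
Since $K$ is bounded, invariance under $T_t^K$ implies $T_t\varpi=\varpi+it[K,\varpi]+o(t)$ in the trace norm. The left-hand side is therefore $o(t)$, because $\Tr(f'(\varpi)[K,\varpi])=0$. Division by $t$ and lower semicontinuity yield $\cI_\eta(\varpi)\le\kappa$. As $\eta\downarrow0$, the quantity $\cI_\eta(\varpi)$ increases to $\cI(\varpi)$, which proves the first claim.

Let $L_j$ belong to the plant. Test $q_s(\varpi,[L_j,\varpi])$ with $Y\ox\Pi$, where the finite projections $\Pi$ increase to the identity of the buffer. This gives $q_s(\rho,[L_j,\rho])\le q_s(\varpi,[L_j,\varpi])$. The buffer terms of $\cI(\varpi)$ are nonnegative, so $\sigma(\rho)+\kappa_1\le\cI(\varpi)\le\kappa_1+\gamma$.
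\end{proof}

\section{The set of attainable plant states}\label{sec:main}

From now on, $A_1$ and $A_2$ are Hurwitz, so that $\gamma>0$. Let the buffer have $\mu$ modes. List its number vectors as $\phi_1,\phi_2,\ldots$ in the order of nondecreasing eigenvalues $e_v$ of $E_2$, and let $w'_{uv}$ be the transition rate of the buffer from $\phi_v$ to $\phi_u$. The next lemma shows that damping shrinks the label $v$ at the average rate $\gamma v$.

\begin{lem}\label{lem:flux}
There are $\gamma_\pm\ge0$ with $\gamma_--\gamma_+=\gamma$ such that, for every integer $N\ge0$,
\begin{equation}\label{flux}
  \sum_{v\le N<u}w'_{uv}=\gamma_+N,\qquad \sum_{u\le N<v}w'_{uv}=\gamma_-N .
\end{equation}
Moreover, $cv^{1/\mu}\le e_v\le Cv^{1/\mu}$, and $u/v\to1$ as $\max(u,v)\to+\infty$ along pairs with $w'_{uv}\ne0$.
\end{lem}

\begin{proof}
Write the operators $L_j$ of the buffer as $\sum_k(\alpha_{jk}a_k+\beta_{jk}a_k^\dagger)$. Put $\gamma_-:=\sum_{j,k}|\alpha_{jk}|^2$ and $\gamma_+:=\sum_{j,k}|\beta_{jk}|^2$. Then $\gamma_--\gamma_+=\gamma$ by (\ref{gen}).

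The first $N$ vectors form a subset of the lattice $\mathbb Z_+^\mu$ which is closed under lowering a coordinate. A lattice line in direction $k$ meets it in an initial segment, of length $r$ say. One transition along this line leaves the segment, with rate $r\sum_j|\beta_{jk}|^2$, and one enters it, with rate $r\sum_j|\alpha_{jk}|^2$. For each $k$, the lengths $r$ sum to $N$. This proves (\ref{flux}).

Counting lattice points in a simplex shows that $e_vv^{-1/\mu}$ has a positive finite limit. The last claim follows because $|e_u-e_v|$ is bounded along transitions.
\end{proof}

Fix a regular plant state $\rho$ with eigenvalues $p_a>0$, eigenvectors $\psi_a$ and rates $w_{ab}$. We choose the $\psi_a$ to be finite combinations of number vectors, and all but finitely many of them to be number vectors. The operator $V:=1-\ln\rho\ge1$, with eigenvalues $V_a$, differs from $E_1$ by a constant and a finite matrix. Hence, for some $\Delta>0$,
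\begin{equation}\label{regprop}
  w_{ab}\ne0\ \Rightarrow\ |\ln(p_b/p_a)|\le\Delta,\qquad
  \sum_aw_{ab}\le CV_b,\qquad \sum_bp_bV_b^2<+\infty .
\end{equation}

Given $\delta>0$ and positive integers $\ell,N$, define the thresholds
\[
  N_k(a):=\lfloor p_aN\re^{k\delta}\rfloor\quad(0\le k\le\ell),\qquad N_{-1}(a):=0 .
\]
The \emph{level} $k$ consists of the pairs $(a,v)$ with $N_{k-1}(a)<v\le N_k(a)$. Thus the levels sort the pairs by the size of $v/p_a$. Let $\Pi_k$ be the projection onto the span of the vectors $\psi_a\ox\phi_v$ of level $k$. It is a finite matrix. The remaining pairs form the \emph{exterior}, with projection $Q:=1-\sum_{k=0}^\ell\Pi_k$. Write $d_k:=\Tr\Pi_k$ and $\bra Y\ket_k:=\Tr(\Pi_kY)/d_k$.

The number $d_k(a)$ of pairs in level $k$ with first index $a$ is at most $p_aN\re^{\ell\delta}$. By dominated convergence, as $N\to+\infty$,
\begin{equation}\label{comp}
  \frac{d_0}{N}\to1,\qquad \frac{d_k}{N}\to\re^{k\delta}(1-\re^{-\delta})\quad(k\ge1),\qquad \frac{d_k(a)}{d_k}\to p_a ,
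\end{equation}
and the last ratio is eventually bounded by a constant multiple of $p_a$, uniformly in $a$. So the plant marginal of the uniform state on \emph{every} level tends to $\rho$. The task is to keep the system out of the exterior. A plant transition from $b$ to $a$ changes $\ln(v/p_b)$ by $\ln(p_b/p_a)$, which gives the average drift $\sigma(\rho)$ by (\ref{sigw}). The buffer contributes the drift $-\gamma$. The next lemma turns this observation into a Lyapunov inequality.

\begin{lem}\label{lem:drift}
Suppose $\rho$ is regular and $\sigma(\rho)<\gamma$. Then there are $\delta,c_0>0$ with the following property. For every $\eps>0$, there is $\ell$ such that, for all large $N$, some admissible self-adjoint operator $\Lambda$ acts as a scalar on each level and satisfies
\begin{equation}\label{drift}
  \bra\cL(\Lambda)\ket_k\le\eps\quad(0\le k\le\ell),\qquad Q\cL(\Lambda)Q\le-c_0VQ .
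\end{equation}
\end{lem}

\begin{proof}
For $\theta\in(0,1)$, define $\alpha$ by
\[
  -\alpha:=\sum_{a,b}w_{ab}\,p_b\Big(\re^{\theta\delta}\Big(\frac{p_b}{p_a}\Big)^\theta-1\Big)
  +\frac{\gamma_+(\re^{\theta\delta}-1)-\gamma_-\re^{-\delta}(1-\re^{-\theta\delta})}{1-\re^{-\delta}} .
\]
By (\ref{sigw}) and (\ref{regprop}), the limit of the right-hand side as $\delta\to0$ is $\theta(\sigma(\rho)-\gamma)+O(\theta^2)$. Fix $\theta$ and $\delta$ so that $\alpha>0$, and put
\[
  f_k:=\re^{\theta\delta k},\qquad F:=\sum_{k=0}^\ell f_k\Pi_k+f_{\ell+1}Q,\qquad G:=V+(E_2/e_N)^{\theta/2}.
\]
We will take $\Lambda:=\lambda F+GQ$ with a small $\lambda>0$. The constants $c,C,C_1,C_2$ below do not depend on $\ell$, $N$ or $\eps$. If $Y$ is diagonal in the basis $\psi_a\ox\phi_v$, with entries $Y(a,v)$, then the diagonal entry of $\cL(Y)$ at $(b,v)$ is
\begin{equation}\label{diag}
  \sum_aw_{ab}\big(Y(a,v)-Y(b,v)\big)+\sum_uw'_{uv}\big(Y(b,u)-Y(b,v)\big).
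\end{equation}

\emph{Step 1: $F$ on the levels.} If $(b,v)$ is in level $k$, then $v\le p_aN\re^{k\delta}(p_b/p_a)$. Hence $F(a,v)\le1+f_k\re^{\theta\delta}(p_b/p_a)^\theta$. By (\ref{comp}), the upper limit as $N\to+\infty$ of the plant contribution to $\bra\cL(F)\ket_k$ is at most
\[
  \sum_{a,b}w_{ab}\,p_b+f_k\sum_{a,b}w_{ab}\,p_b\big(\re^{\theta\delta}(p_b/p_a)^\theta-1\big).
\]
For fixed $b$ and large $N$, a buffer transition crosses at most one of the thresholds $N_0(b),\ldots,N_\ell(b)$, by Lemma~\ref{lem:flux}. By (\ref{flux}), the second sum in (\ref{diag}), summed over the pairs $(b,v)$ of level $k$, then equals
\[
  (f_{k+1}-f_k)\gamma_+N_k(b)-(f_k-f_{k-1})\gamma_-N_{k-1}(b).
\]
For all $b$ and $N$, its modulus is at most $f_{\ell+1}(\gamma_++\gamma_-)\re^{\ell\delta}Np_b$, again by (\ref{flux}). We may therefore divide by $d_k$ and pass to the limit under the sum over $b$. For $k\ge1$, the limit is $f_k$ times the fraction in the definition of $\alpha$. For $k=0$, it is $\gamma_+(\re^{\theta\delta}-1)$. Altogether,
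\begin{equation}\label{Fdrift}
  \limsup_{N\to+\infty}\bra\cL(F)\ket_k\le C_1-\alpha f_k,\qquad 0\le k\le\ell .
\end{equation}

\emph{Step 2: $GQ$ on the levels.} Only transitions into the exterior contribute. If such a transition starts at $(b,v)$, then $v\le N\re^{\ell\delta}$. By (\ref{regprop}) and Lemma~\ref{lem:flux}, the value of $G$ at its end is at most $CV_b\sqrt{f_\ell}$. A plant transition from level $k$ can reach the exterior only if $(\ell-k)\delta<\Delta$, and the total plant rate at $(b,v)$ is at most $CV_b$. The buffer transitions into the exterior with first index $b$ have total rate $\gamma_+N_\ell(b)$. For fixed $b$ and large $N$, they all start in level $\ell$. By (\ref{regprop}), (\ref{comp}) and dominated convergence,
\begin{equation}\label{Gdrift}
  \limsup_{N\to+\infty}\bra\cL(GQ)\ket_k\le
  \begin{cases}C_2\sqrt{f_k}&\text{if }(\ell-k)\delta<\Delta,\\ 0&\text{otherwise.}\end{cases}
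\end{equation}
Take $\lambda:=\eps/(2C_1)$. For large $\ell$, we have $C_2\sqrt{f_k}\le\lambda\alpha f_k$ whenever $(\ell-k)\delta<\Delta$. Then (\ref{Fdrift}) and (\ref{Gdrift}) give the first part of (\ref{drift}) for large $N$.

\emph{Step 3: the exterior.} If $Y\ge0$ is a finite matrix with $QY=0$, then $Q\cL(Y)Q=\sum_jQL_j^\dagger YL_jQ\ge0$. Apply this to $f_{\ell+1}-F$ and to $G(1-Q)$. Since $\cL(1)=0$, we obtain
\[
  Q\cL(\Lambda)Q\le Q\cL(G)Q .
\]
By (\ref{lyap}), $\cL_1(V)\le C-cV$. Let $T_t^\dagger$ be the Heisenberg semigroup of the buffer. Then (\ref{lyap}) also gives
\[
  T_t^\dagger(E_2)\le E_2(t):=\re^{-ct}E_2+(C/c)(1-\re^{-ct}).
\]
The function $r\mapsto r^{\theta/2}$ is operator concave and operator monotone. The operator Jensen inequality \cite{Choi}, applied to bounded truncations of $E_2$, thus yields $T_t^\dagger(E_2^{\theta/2})\le E_2(t)^{\theta/2}$. Equality holds at $t=0$, and differentiation there gives $\cL_2(E_2^{\theta/2})\le C-\frac{c\theta}2E_2^{\theta/2}$. Since $e_N\ge1$, it follows that $\cL(G)\le C-cG$, uniformly in $N$.

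An exterior pair $(a,v)$ satisfies $p_a\le\re^{-\ell\delta/2}$ or $v\ge N\re^{\ell\delta/2}$. So the infimum of $G$ over the exterior tends to infinity with $\ell$, uniformly in $N$. For large $\ell$, we conclude that $Q\cL(G)Q\le-\frac c2GQ\le-\frac c2VQ$.
\end{proof}

The first inequality in (\ref{drift}) concerns averages over whole levels. The following choice of basis transfers it to individual vectors.

\begin{lem}\label{lem:basis}
Let $Z_0,Z_1,\ldots,Z_r$ be Hermitian matrices of order $d$. There is an orthonormal basis of $\mC^d$ in which every vector $\xi$ satisfies
\[
  \bra\xi|Z_0|\xi\ket=\frac{\Tr Z_0}d,\qquad
  \Big|\bra\xi|Z_j|\xi\ket-\frac{\Tr Z_j}d\Big|\le5\Big(\frac rd\Big)^{1/4}\Big(\frac{\Tr Z_j^2}d\Big)^{1/2},\quad 1\le j\le r .
\]
\end{lem}

\begin{proof}
In an eigenbasis of $Z_0$, let $\xi_k$ have the coordinates $d^{-1/2}s_a\re^{2\pi ika/d}$, where $s_1,\ldots,s_d$ are independent uniform signs. These vectors are orthonormal and satisfy the first relation. The deviation $\zeta_{kj}:=\bra\xi_k|Z_j|\xi_k\ket-\Tr Z_j/d$ is a polynomial of degree two in the signs, with $\mathbf E\zeta_{kj}^2\le2\Tr Z_j^2/d^2$. Bonami's inequality for such polynomials states that $\mathbf E\zeta^4\le81(\mathbf E\zeta^2)^2$ \cite[Section 9.1]{OD}. After normalizing the nonzero $Z_j$ by $\Tr Z_j^2=d$, we get $\mathbf E\sum_{k,j}\zeta_{kj}^4\le324r/d$. Some choice of signs does not exceed this mean, and $324<5^4$.
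\end{proof}

\begin{thm}\label{th:main}
Suppose the plant and the buffer have Hurwitz dynamics matrices, and let $\gamma=-\Tr A_2$. The following properties of a plant state $\rho$ are equivalent:
\begin{itemize}
\item[(i)] $\sigma(\rho)\le\gamma$;
\item[(ii)] $\rho$ is a trace-norm limit of plant marginals of invariant states under bounded self-adjoint perturbations of the joint Hamiltonian;
\item[(iii)] $\rho$ is a trace-norm limit of generated states.
\end{itemize}
If such a state $\rho$ has finite second moments, the limit in (iii) can be taken in $\mathcal B_1$.
\end{thm}

\begin{proof}
Clearly (iii) implies (ii). Theorem~\ref{th:nec} and lower semicontinuity show that (ii) implies (i).

Assume (i). The nominal Gaussian invariant state of the plant has $\sigma\le0<\gamma$, by Theorem~\ref{th:nec} with $K=0$. By convexity, an arbitrarily small admixture of this state makes (i) strict. In view of Lemma~\ref{lem:reg}, it suffices to approximate in $\mathcal B_1$ a regular state $\rho$ with $\sigma(\rho)<\gamma$.

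Fix $\eps>0$ and self-adjoint plant operators $Y_1,\ldots,Y_r$, each of which is a finite matrix or $E_1$. They satisfy $\pm Y_j\le CV$. Choose the levels and $\Lambda$ by Lemma~\ref{lem:drift}. By (\ref{comp}), as $N\to+\infty$, we have $d_k\to+\infty$ and $\bra Y_j\ket_k\to\Tr(\rho Y_j)$, while $\bra Y_j^2\ket_k$ stays bounded. On each level, apply Lemma~\ref{lem:basis} to the compressions of $\cL(\Lambda),Y_1,\ldots,Y_r$. For large $N$, the union of these bases is an orthonormal basis $\xi_1,\ldots,\xi_d$ of the range of $1-Q$ such that
\begin{equation}\label{vec}
  \bra\xi_m|\cL(\Lambda)|\xi_m\ket\le\eps,\qquad |\bra\xi_m|Y_j|\xi_m\ket-\Tr(\rho Y_j)|\le\eps
\end{equation}
for all $m$ and $j$. Put $Q_0:=Q$, $Q_m:=|\xi_m\ket\bra\xi_m|$ and
\[
  K:=\sum_{m=1}^d mQ_m .
\]
This is a finite matrix. It commutes with $\Lambda$, because each $\xi_m$ lies in one level. By Lemma~\ref{lem:relax}, $gK$ is stabilizing along a sequence $g\to+\infty$. The invariant states $\varpi_g$ are Schwartz operators, so
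\begin{equation}\label{inv}
  \Tr\big(\varpi_g(\cL(Y)+ig[K,Y])\big)=0
\end{equation}
for every admissible $Y$. For such $Y$,
\[
  Y-\sum_{m=0}^dQ_mYQ_m=i[K,Z],\qquad Z:=\sum_{m\ne m'}\frac{Q_mYQ_{m'}}{i(m-m')} .
\]
Here $Z$ is a Schwartz operator independent of $g$, so $\cL(Z)$ is bounded. Application of (\ref{inv}) to $Z$ gives
\begin{equation}\label{pinch}
  \Tr(\varpi_gY)=\sum_{m=1}^d\Tr(\varpi_gQ_m)\bra\xi_m|Y|\xi_m\ket+\Tr(\varpi_gQYQ)+O(1/g).
\end{equation}
Use (\ref{inv}) for $\Lambda$, and then (\ref{pinch}) for $\cL(\Lambda)$. By (\ref{drift}) and (\ref{vec}),
\[
  0=\Tr(\varpi_g\cL(\Lambda))\le\eps-c_0\Tr(\varpi_gVQ)+O(1/g).
\]
Thus $\Tr(\varpi_gQ)\le\Tr(\varpi_gVQ)\le2\eps/c_0$ for large $g$. Now (\ref{pinch}) for $Y_j$ and (\ref{vec}) yield, for large $g$,
\[
  |\Tr(\varpi_gY_j)-\Tr(\rho Y_j)|\le C\eps ,
\]
where $C$ depends only on the two oscillators, $\rho$ and $Y_1,\ldots,Y_r$.

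A diagonal choice therefore gives generated states $\rho_k$ whose entries in the number basis converge to those of $\rho$, with $\Tr(E_1\rho_k)\to\Tr(E_1\rho)$. For positive trace-class operators, weak convergence together with convergence of the traces implies convergence in the trace norm \cite{DA}. Applied to $E_1^{1/2}\rho_kE_1^{1/2}$, this gives $\rho_k\to\rho$ in $\mathcal B_1$.
\end{proof}

In particular, a state can be approached with buffers of arbitrarily weak damping if and only if $\sigma(\rho)\le0$.

\section{Optimal fidelity of pure state generation}\label{sec:pure}

Let $\psi$ be a unit Schwartz vector of the plant, and put
\[
  \pi:=|\psi\ket\bra\psi|,\qquad u_j:=(1-\pi)L_j\psi,\qquad \Xi:=\sum_j|u_j\ket\bra u_j|,\qquad \nu:=\Tr\Xi .
\]
The \emph{decoherence rate} $\nu=-\Tr(\pi\cL_1(\pi))$ is the initial rate of fidelity loss from $\psi$. Let $\eps_*(\gamma)$ be the infimum of the infidelity $1-\bra\psi|\rho|\psi\ket$ over the generated states. By Theorem~\ref{th:main}, it equals the infimum over the set (\ref{set}), and no bounded perturbation does better.

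\begin{thm}\label{th:pure}
Suppose the plant and the buffer are Hurwitz and $\psi$ is a unit Schwartz vector. If $\nu=0$, then $\eps_*(\gamma)=0$. If $\nu>0$ and $S$ is the von Neumann entropy of $\Xi/\nu$, then
\[
  \eps_*(\gamma)=(1+o(1))\,\re^{S-\gamma/\nu}\qquad\text{as }\gamma\to+\infty .
\]
\end{thm}

\begin{proof}
A unitary mixing of the $L_j$ changes neither $\Xi$ nor, by Lemma~\ref{lem:prop}(c), $\cI$. We may thus assume that the $u_j$ are orthogonal. Put $v_j:=(1-\pi)L_j^\dagger\psi$, $\nu_j:=\|u_j\|^2$ and $\nu_j':=\|v_j\|^2$. Then
\[
  [L_j,\pi]=|u_j\ket\bra\psi|-|\psi\ket\bra v_j|,\qquad \sum_j\nu_j'=\nu+\kappa_1 .
\]
If $\nu=0$, then (\ref{qab}) gives $\sigma(\pi)=0$. Assume $\nu>0$, and omit the terms with a zero coefficient $\nu_j$ or $\nu_j'$ below.

Let $\rho$ have infidelity at most $\eps$, so that $\|\rho-\pi\|_1\le2\sqrt\eps$. The numbers $\eps_j:=\bra u_j|\rho|u_j\ket/\nu_j$ sum to at most $\eps$. For $Y:=y|u_j\ket\bra\psi|-z|\psi\ket\bra v_j|$ with real $y,z$,
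\begin{align*}
  \Re\Tr(\rho[Y^\dagger,L_j])&=y\big(\nu_j+O(\sqrt\eps)\big)+z\big(\nu_j'+O(\sqrt\eps)\big),\\
  \Tr\big(\rho(YY^\dagger+sY^\dagger Y)\big)&\le y^2\nu_j(\eps_j+s)+z^2\nu_j'(1+s\eps).
\end{align*}
Optimization over $y$ and $z$ gives, for small $\eps$,
\[
  q_s(\rho,[L_j,\rho])\ge(1-C\sqrt\eps)\Big(\frac{\nu_j}{\eps_j+s}+\frac{\nu_j'}{1+s\eps}\Big).
\]
Integrate this using $h(r)=\ln(1/r)-1+o(1)$ as $r\to0$. Gibbs' inequality gives $\sum_j\nu_j\ln(1/\eps_j)\ge\nu(\ln(1/\eps)+S)$. Hence, uniformly over such $\rho$,
\begin{equation}\label{low}
  \sigma(\rho)\ge\nu\big(\ln(1/\eps)+S\big)-o(1)\qquad\text{as }\eps\to0 .
\end{equation}

Conversely, fix $\zeta\in(0,1)$ and put
\[
  \tau:=(1-\zeta)\frac\Xi\nu+\zeta\frac{\re^{-E_1}}{\Tr\re^{-E_1}},\qquad \rho:=(1-\eps)\pi+\eps\tau .
\]
The infidelity of $\rho$ is at most $\eps$. With $D:=\sqrt{(1-\zeta)\Xi/\nu}$, we have $[L_j,DD^\dagger]=(L_jD)D^\dagger-D(L_j^\dagger D)^\dagger$. So $\cI(\tau)<+\infty$ by Lemma~\ref{lem:prop}(a,d), and $\|\eps[L_j,\tau]\|_\rho^2\le\eps\cI(\tau)$. Since $\rho\ge(1-\eps)\pi+\eps DD^\dagger$, formula (\ref{qab}) gives
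\[
  \|(1-\eps)[L_j,\pi]\|_\rho^2\le\nu_j\,h\Big(\frac{\eps(1-\zeta)\nu_j}{(1-\eps)\nu}\Big)+\nu_j' .
\]
The cross terms in the triangle inequality are $O(\sqrt{\eps\ln(1/\eps)})$. Therefore
\begin{equation}\label{up}
  \sigma(\rho)\le\nu\big(\ln(1/\eps)+S-\ln(1-\zeta)\big)+o(1).
\end{equation}
By (\ref{low}) and (\ref{up}), $1-\zeta\le\eps_*(\gamma)\re^{\gamma/\nu-S}\le(1-\zeta)^{-2}$ for large $\gamma$. It remains to let $\zeta\to0$.
\end{proof}

\subsection*{Example 1}
Let the plant be a cavity mode whose only dissipation is photon loss, $L_1=\sqrt{\kappa_1}\,a$. Then $\nu=\kappa_1(\bra a^\dagger a\ket-|\bra a\ket|^2)$, with averages taken in $\psi$, and $S=0$. For the Fock state with $k\ge1$ photons, $\eps_*(\gamma)\sim\re^{-\gamma/(k\kappa_1)}$. The same formula holds for an even or odd cat state with mean photon number $k>0$. \hfill$\blacktriangle$

\section{Attainable covariance matrices}\label{sec:cov}

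Let $P$ denote the real part of the covariance matrix of the plant, so that $P+i\Theta_1\succcurlyeq0$ and $P\succ0$. Define
\[
  \sigma_{\rm G}(P):=\Tr A_1+\frac14\int_{-1}^1(1+z)\Tr\big((P+iz\Theta_1)^{-1}B_1\Omega_1B_1^{\rT}\big)\rd z .
\]
The inequality in the next theorem is of Cram\'er--Rao type, and is an instance of the Gaussian extremality principle discussed in \cite{WGC}.

\begin{thm}\label{th:cov}
Every plant state with finite second moments satisfies $\sigma(\rho)\ge\sigma_{\rm G}(P)$, with equality for Gaussian states. If the plant and the buffer are Hurwitz, the closure of the set of matrices $P$ of the generated states is the convex set
\begin{equation}\label{covset}
  \{P=P^{\rT}:\ P+i\Theta_1\succcurlyeq0,\ \sigma_{\rm G}(P)\le\gamma\}.
\end{equation}
\end{thm}

\begin{proof}
We drop the subscript $1$ and put $\widetilde X:=X-\Tr(\rho X)$. For $Z=[L_j,\rho]$, the expression maximized in (\ref{q}) is a concave function of the pair $(Y\sqrt\rho,Y^\dagger\sqrt\rho)$, continuous in the Hilbert--Schmidt norm. The operator $Y=y^{\rT}\widetilde X$, with a complex vector $y$, is the limit of its finite truncations in this sense. It may therefore be used as a test operator, and gives the value
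\[
  2\Re(2iy^*\Theta l_j)-y^*H_sy,\qquad H_s:=P-i\Theta+s(P+i\Theta)\succ0 .
\]
The maximum is attained at $y=2iH_s^{-1}\Theta l_j$, and these maxima sum over $j$ to $\Tr(\overline{H_s}^{\,-1}B\Omega B^{\rT})$. Integration with $z=(1-s)/(1+s)$ gives $\sigma(\rho)\ge\sigma_{\rm G}(P)$.

For Gaussian $\rho$, the QCFs of $\rho\,y^{\rT}\widetilde X$ and $y^{\rT}\widetilde X\rho$ are $i\Phi_\rho(u)u^{\rT}(P\mp i\Theta)y$, respectively. The maximizing linear $Y$ thus satisfies $\rho Y+sY\rho=[L_j,\rho]$. This is the stationarity condition for the concave problem (\ref{q}), so equality holds.

The function $\sigma_{\rm G}$ is convex by operator convexity of the inverse, and lower semicontinuous by Fatou's lemma. The last claim now follows from Theorem~\ref{th:main}, with convergence in $\mathcal B_1$ to Gaussian targets.
\end{proof}

Thus the infimum of a positive semi-definite quadratic cost of the plant variables over all stabilizing variations is the infimum of a linear function over (\ref{covset}). Gaussian targets suffice for this purpose. As the next section shows, quadratic Hamiltonians do not.

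\section{Numerical example of nonlinear cooling}\label{sec:num}

Let the plant be one mode, $a=(q+ip)/\sqrt2$, with thermal damping at occupation $n_0>0$:
\[
  L_1=\sqrt{\kappa_1(n_0+1)}\,a,\qquad L_2=\sqrt{\kappa_1n_0}\,a^\dagger .
\]
We minimize its mean photon number. The set (\ref{covset}) is convex and invariant under phase rotations, so it suffices to consider $P=(\bar n+\frac12)I_2$. By (\ref{sigw}), the corresponding thermal state has $\sigma=\kappa_1(n_0-\bar n)\ln(1+1/\bar n)$. Hence the infimum $n_*$ of the mean photon number over the generated states is the unique root in $(0,n_0)$ of
\begin{equation}\label{nstar}
  \kappa_1(n_0-n_*)\ln(1+1/n_*)=\gamma .
\end{equation}
In particular, $n_*\sim\re^{-\gamma/(\kappa_1n_0)}$ as $\gamma\to+\infty$.

For comparison, take any quadratic joint Hamiltonian for which the joint dynamics matrix $\cA$ is Hurwitz. This matrix does not depend on $n_0$, and $\Tr\cA=-(\kappa_1+\gamma)$. The invariant covariance matrix has real part $\Sigma_0+n_0\Sigma$, where $\Sigma_0$ corresponds to $n_0=0$ and
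\[
  \cA\Sigma+\Sigma\cA^{\rT}+\kappa_1\,\mathrm{diag}(I_2,0)=0 .
\]
Add $\eta I$, with $\eta>0$, to the constant term, so that the solution is positive definite. Multiplying the equation by $\Sigma^{-1}$ and taking the trace gives
\[
  2(\kappa_1+\gamma)\ge\kappa_1\Tr(\Sigma^{-1})_{11}\ge\kappa_1\Tr(\Sigma_{11}^{-1})\ge\frac{4\kappa_1}{\Tr\Sigma_{11}},
\]
where the subscript $11$ marks the plant block. Let $\eta\to0$. The plant block of $\Sigma_0$ has trace at least $1$ by the uncertainty relation. So the mean photon number is at least
\begin{equation}\label{nlin}
  n_{\rm lin}:=\frac{\kappa_1n_0}{\kappa_1+\gamma},
\end{equation}
which is the familiar strong-coupling limit of sideband cooling. Since $\ln(1+1/n_*)<1/n_*$, equation (\ref{nstar}) gives $n_*<n_{\rm lin}$ for every $\gamma>0$. For $n_0=1$, the values are as follows.
\begin{center}
\begin{tabular}{l|ccc}
$\gamma/\kappa_1$ & $1$ & $5$ & $20$\\ \hline
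quadratic Hamiltonians, bound (\ref{nlin}) & $0.50$ & $0.17$ & $0.048$\\
Weyl variations, infimum (\ref{nstar}) & $0.31$ & $6.6\times10^{-3}$ & $2.1\times10^{-9}$
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conc}

For a Hurwitz plant and a Hurwitz buffer with fixed linear coupling to the fields, one entropy inequality describes, up to closure, the plant states which Weyl variations of the Hamiltonian can generate. It yields the optimal asymptotic fidelity for smooth pure targets and the exact limits of mean square performance.

The result concerns the quantum stochastic model, in which the dissipation does not change with the Hamiltonian. The variations we construct are strong and involve highly excited buffer states. Two questions remain open: how the attainable set shrinks when the norm of the variation or the relaxation time is constrained, and what its closure is when there is no buffer.

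\end{document}
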